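# On the Price of Learning a Diverse Curriculum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression tasks share a linear representation, a good curriculum is one whose task parameters cover every direction of that representation. We determine how much of this diversity is lost when the curriculum has to be learned from data. For $T$ tasks in dimension $d$, a representation of rank $k$, noise level $\sigma$ and $N$ observations, Xu and Tewari (2022) left the loss between $\sigma\sqrt{T/(k^3N)}$ and $\sigma\sqrt{dkT/N}$, and expected the dependence on $d$ to be necessary. We show that the minimax loss is $\sigma\sqrt{T/(kN)}$, up to constant factors, once $N$ exceeds an explicit threshold. The ambient dimension enters only at order $1/N$. For $\sigma\ge1$, $k\le\sqrt d$ and known covariances, we also identify that term, up to logarithms, as $\sigma^2\sqrt d\,T/N$.

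## 1 Introduction

In curriculum learning (CL), a task scheduler decides which task supplies the next observation. Xu and Tewari (2022) asked how a scheduler that learns from data compares with an oracle that knows the tasks. Their main positive result concerns tasks with a shared low-rank representation, where a curriculum is judged by its *diversity*: the smallest relevant eigenvalue of the second moment of the scheduled parameters.

Suppose that each direction of the representation is covered with strength $\lambda$ by some task. Their Theorem 4 gives a scheduler whose diversity is, up to constants and logarithms, at least $\lambda/k-\sigma\sqrt{dkT/(\lambda N)}$. Their Theorem 5 states that a loss of $\sigma\sqrt{T/(k^3N)}$ cannot be avoided. (We use the numbering of the arXiv version.) They list the gap as an open problem, and suggest that the lower bound is loose because it ignores the cost of learning the representation.

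We close this gap by improving both bounds. Our scheduler also competes with the exact oracle diversity $\Lambda$, which is at least $\lambda/k$ and can be $k$ times larger.

| | Xu and Tewari (2022) | This paper |
|---|---|---|
| Diversity guaranteed as $N\to\infty$ | constant times $\lambda/k$ | $\Lambda$ |
| Leading loss, upper bound | $\sigma\sqrt{dkT\log N/(\lambda N)}$ | $\sigma\sqrt{T/(kN)}$ |
| Leading loss, lower bound | $\sigma\sqrt{T/(k^3N)}$ | $\sigma\sqrt{T/(kN)}$ |

## 2 Background

We review the role of diversity, earlier work on choosing tasks, and the ideas on which our proofs build.

**Task diversity.** Transfer guarantees for a learned representation typically require diverse source tasks (Tripuraneni et al., 2020; Du et al., 2021). Cai et al. (2026) show how the smallest nonzero eigenvalue of the task covariance governs the rate at which the shared subspace can be estimated. These results take the allocation of observations as given.

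**Choosing tasks.** Chen et al. (2022), Wang et al. (2023) and Chen et al. (2023) sample source tasks actively to reduce the risk on target tasks. Cohen et al. (2024) develop the unstructured side of statistical CL, and Ding et al. (2026) order groups of tasks by noise level. These works pursue other objectives. To our knowledge, the bounds of Xu and Tewari remain the best available for the diversity of the curriculum itself.

**Borrowed techniques.** Our problem resembles a bandit with a concave objective (Agrawal and Devanur, 2014; Berthet and Perchet, 2017). We solve it by a stochastic primal-dual game, in the spirit of Clarkson et al. (2012). We also use the following ideas.

- The potential combines the barrier of Batson et al. (2012), read as a regret minimizer by Allen-Zhu et al. (2015), with a logarithmic barrier. Its diagonal case is the forecaster of Audibert and Bubeck (2009), stabilized as in Bubeck et al. (2018) and Pogodin and Lattimore (2019).
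- Separating a predictable part of the payoff follows Rakhlin and Sridharan (2013). Treating that part implicitly follows the conceptual prox-method of Nemirovski (2004).
- An auxiliary player that exists only in the analysis is a device of Nemirovski et al. (2009).
- Quadratic functionals of a regression vector can be estimated at a cost of $\sqrt d$ instead of $d$ (Ingster et al., 2010; Kong and Valiant, 2018).

**Notation.** We write $\lambda_k$ for the $k$-th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. The probability simplex in $\mathbb R^T$ is $\mathcal S$, and $\circ$ is the entrywise product. Put $L=\log(eNdT)$. The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $C_0,C_1$ below. In definitions, $C$ is a sufficiently large constant.

## 3 Structured Linear Regression

### 3.1 Problem setup

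Let $k\le\min\{d,T\}$ and $\sigma>0$. An observation from task $t\in[T]$ is a pair $(x,y)$ with
$$x\sim\mathcal N(0,\Sigma_t),\qquad y\mid x\sim\mathcal N(x^\top\theta_t,\sigma^2),\qquad \theta_t=B^*\beta_t^*.$$

**Assumption 1.** The matrix $B^*\in\mathbb R^{d\times k}$ has orthonormal columns. For every $t$, $\|\beta_t^*\|\le1$ and $C_1I\preceq\Sigma_t\preceq C_0I$, where $C_1>0$.

Orthonormality only fixes the parametrization. For any other factorization, $\lambda_k(\sum\beta_t^*\beta_t^{*\top})\ge\lambda_k(\sum\theta_t\theta_t^\top)/\|B^*\|^2$.

A scheduler collects $N$ observations, choosing each task from the past data and its own randomness. It knows $N,d,k,T,\sigma,C_0,C_1$. Let $\mathbf c_t$ be the number of observations it takes from task $t$.

**Diversity and regret.** For $w\in\mathbb R_+^T$ let
$$F(w)=\lambda_k\Big(\sum_tw_t\theta_t\theta_t^\top\Big)=\lambda_{\min}\Big(\sum_tw_t\beta_t^*\beta_t^{*\top}\Big).$$
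This function is monotone, homogeneous and superadditive. The oracle diversity and the regret are
$$\Lambda=\max_{w\in\mathcal S}F(w),\qquad \mathrm{Reg}_N=\Lambda-\frac{\mathbb E F(\mathbf c)}{N}.$$
Taking traces gives $\Lambda\le1/k$. Restricting the oracle to integer counts would change the benchmark by at most $\Lambda T/N$.

Xu and Tewari assume that $\max_t\langle v,\beta_t^*\rangle^2\ge\lambda$ for every unit vector $v$. By the minimax theorem, $\Lambda=\min_X\max_t\beta_t^{*\top}X\beta_t^*$, where $X\succeq0$ has trace one. Such an $X$ has an eigenvalue of at least $1/k$, so their assumption implies $\Lambda\ge\lambda/k$. For $k$ orthonormal tasks, $\Lambda=\lambda=1/k$.

### 3.2 Attaining the oracle diversity

Our scheduler alternates between two routines. A calibration maps the tasks into $\mathbb R^k$, and a game selects tasks in those coordinates.

**Queries.** Both routines access the data through *queries*. A query to task $t$ returns an independent vector $z$, with a law that is fixed for that task, such that
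$$\mathbb Ez=\theta_t,\qquad \|\langle z-\theta_t,v\rangle\|_{\psi_1}\le C\sigma\|v\|\quad\text{for all }v.\tag{1}$$
If $\sigma\ge1$ and $\Sigma_t$ is known, we take $z=\Sigma_t^{-1}xy$. Otherwise we generate queries from batches of least squares estimates, at an overhead of $O(d+L)$ observations per task (Appendix A.1).

**Calibration.** Given counts $m_1,\dots,m_T$, draw two batches of $m_t$ queries from each task. Let the $t$-th columns of $Y,Y'\in\mathbb R^{d\times T}$ be the two batch sums divided by $\sqrt{m_t}$, or zero if $m_t=0$. Define
$$\bar Y=\tfrac12(Y+Y'),\qquad K=\tfrac12(Y^\top Y'+Y'^\top Y),\qquad K_u=\mathrm{diag}(u)^{1/2}K\,\mathrm{diag}(u)^{1/2},$$
$$\xi=C(1+\sigma^2)(\sqrt d+k)L^2,\qquad \xi'=C\sigma^2(d+T)L^3.$$
We call $\kappa=\lambda_k(K)$ the *strength* of the calibration. If $\kappa\ge4\xi T$, let $O\in\mathbb R^{T\times k}$ hold the top $k$ eigenvectors of $K$, scaled so that $O^\top KO=I$. The *encoder* is
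$$V=(1+\xi T/\kappa)^{-1/2}\,\bar YO.$$

**Lemma 1.** *For fixed counts $m$, both of the following hold with probability at least $1-N^{-3}$.*

*(a) For all $u\in\mathcal S$, $\big|\sqrt{\lambda_k(K_u)_+}-\sqrt{F(u\circ m)}\big|\le2\sqrt\xi$.*

*(b) If $\kappa\ge4\xi T$, then $\|V\|^2\le1+\xi'/\kappa$. The vectors $\phi_t=V^\top\theta_t$ have norm at most one, and for all $w\in\mathbb R_+^T$,*
$$(1-2\xi T/\kappa)F(w)\le\lambda_{\min}\Big(\sum_tw_t\phi_t\phi_t^\top\Big)\le F(w).$$

The columns of $V$ need not be close to the range of $B^*$. Their components outside that range only inflate the noise of an encoded query $V^\top z$. This is why scheduling can begin before the representation has been learned.

**A game between tasks and directions.** For $a>0$, $b\ge0$ and a symmetric matrix $M$, let
$$\Psi_{a,b}(M)=\max_{\nu<\lambda_{\min}(M)}\Big\{\nu-b^2\,\mathrm{tr}(M-\nu I)^{-1}+a\log\det(M-\nu I)\Big\}.$$
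At the maximizer, put
$$D_{a,b}(M)=M-\nu I,\qquad X_{a,b}(M)=b^2D^{-2}+aD^{-1}.$$
The maximizer is the unique $\nu$ for which $\mathrm{tr}X=1$, and it depends continuously on $M$.

> **Algorithm 1: Diversity game**
>
> **Input:** a horizon $n$, a noise level $s>0$, an accuracy $\varepsilon\in(0,1]$, and queries in $\mathbb R^k$ with means $\phi_t$.
>
> Set $M=0\in\mathbb R^{k\times k}$, $G=0\in\mathbb R^T$, $R=2+Cs\sqrt kL$, and
> $$(a_1,b_1)=\big(16s^2,\ 16s^2\sqrt k/\varepsilon+4R\big),\qquad(a_2,b_2)=\big(16s^2+4R,\ 16s^2\sqrt T/\varepsilon\big).$$
> Repeat $n$ times:
>
> 1. Let $\tau_t$ be the number of queries made to task $t$ so far. Let $\hat\phi_t$ be their average projected onto the unit ball, and let $h_t=\min\{4,Cs^2kL^2/\tau_t\}$. If $\tau_t=0$, use $\hat\phi_t=0$ and $h_t=4$.
> 2. Find $w\in\mathcal S$ such that $\mathrm{diag}(w)=X_{a_2,b_2}(-\mathrm{diag}(G+p))$, where
> $$A=\sum_tw_t\hat\phi_t\hat\phi_t^\top,\qquad X'=b_1^2D_{a_1,b_1}(M+A)^{-2},\qquad p_t=\hat\phi_t^\top X'\hat\phi_t+h_t.$$
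> 3. Draw $t\sim w$ and query task $t$. Let $r$ be the answer minus $\hat\phi_t$. Put $E=\hat\phi_tr^\top+r\hat\phi_t^\top$ and $\omega=2\hat\phi_t^\top X'r$.
> 4. Update $M\leftarrow M+A+E$ and $G\leftarrow G+p+(\omega/w_t)e_t$.
>
> **Return** the sum $W$ of the $n$ vectors $w$.

Step 2 asks for a fixed point of a continuous map from $\mathcal S$ to itself. One exists by Brouwer's theorem, and we take the lexicographically smallest. For $x>0$ write
$$T_x=T+k\log_+\frac1{kx}.$$

**Proposition 1.** *Let $n\le N$ and $\|\phi_t\|\le1$. Suppose the query noise has covariance at most $s^2I$, and $\psi_1$-norm at most $s$ in every unit direction. Let $\Lambda'=\max_{w\in\mathcal S}\lambda_{\min}(\sum_tw_t\phi_t\phi_t^\top)$ and assume $\Lambda'\ge1/(2N)$. Then*
$$n\Lambda'-\mathbb E\lambda_{\min}\Big(\sum_tW_t\phi_t\phi_t^\top\Big)\lesssim\varepsilon n\Lambda'+\frac{s^2T_{\Lambda'}}\varepsilon+(1+s^2)kTL^3.$$

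**The task scheduler.** Let $H=\xi TL$, and let $\gamma$ be a large constant fixed in Appendix A.5.

> **Algorithm 2: CL by calibrated games**
>
> 1. For $m=1,2,4,\dots$, calibrate with all counts equal to $m$, until $\max_{u\in\mathcal S}\lambda_k(K_u)\ge64\xi$. Let $u$ be a maximizer and put $\hat\Lambda=\lambda_k(K_u)/m$.
> 2. Put $N_0=\lceil\gamma H/\hat\Lambda\rceil$ and calibrate with counts $\lceil N_0u_t\rceil$.
> 3. Divide the remaining queries into blocks of lengths $N_j=2^jN_0$, $j\ge1$, extending the last complete block to absorb the remainder. In block $j$:
>    - Take the strongest encoder $V$ built since the start of Step 2, and let $\kappa_j$ be its strength.
>    - Run Algorithm 1 on the encoded queries $V^\top z$, with
>    $$n_j=\lfloor N_j/4-2TL\rfloor,\qquad s^2=C\sigma^2(1+\xi'/\kappa_j),\qquad\varepsilon=\min\Big\{1,\ s\sqrt{T_{\hat\Lambda}/(n_j\hat\Lambda)}\Big\}.$$
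>    - Query each task until its count in this block is at least $2W_t$.
>    - Calibrate with fresh batches of sizes $\lceil W_t\rceil$, and fill the rest of the block arbitrarily.
>
> Stop when the budget runs out. If a step cannot be executed, spend the remaining budget arbitrarily.

**Theorem 1.** *Under Assumption 1, for every $N$, Algorithm 2 satisfies*
$$\mathrm{Reg}_N\lesssim\sigma\sqrt{\frac{\Lambda T_\Lambda}{N}}+\frac{(1+\sigma^2)(\sqrt d+k)TL^4}{N}+\frac{\Lambda dT}{N}.\tag{2}$$
*The last term can be omitted if $\sigma\ge1$ and the covariances are known. The first term, read as zero when $\Lambda=0$, is always at most $\sigma\sqrt{T/(kN)}$.*

The final claim holds because $xT_x$ is increasing on $(0,1/k]$. The scheduler is given neither $\Lambda$ nor $\lambda$.

A high-probability statement, in the form used by Xu and Tewari, follows by restarting. Make $\ell=\lceil8\log(1/\eta)\rceil\le N$ independent runs of length $\lfloor N/\ell\rfloor$. By the inequalities of Markov and Hoeffding, with probability at least $1-\eta$, half of the runs or more lose at most four times their expected loss. Superadditivity then gives $F(\mathbf c)/N\ge\frac14(\Lambda-4\,\mathrm{Reg}_{\lfloor N/\ell\rfloor})$.

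**Proof highlights.** An optimistic scheduler pays for the radius of a confidence ball, which brings a dimension factor into the $N^{-1/2}$ term. Algorithm 1 instead corrects $\hat\phi_t\hat\phi_t^\top$ with a fresh residual. The corrected matrix has mean
$$\phi_t\phi_t^\top-(\phi_t-\hat\phi_t)(\phi_t-\hat\phi_t)^\top,$$
so only the *squared* radius is paid, at a cost of order $1/N$ up to logarithms. The remaining noise in a task's payoff has variance proportional to that payoff, which produces the factor $\sqrt\Lambda$.

The task player is rewarded with only the part $X'$ of the direction player's matrix. The withheld part $a_1D^{-1}$ absorbs the noise coming from directions that are already well covered. Appendix A contains the proof.

### 3.3 Limits of every scheduler

We now show that the first term of (2), and the factor $\sqrt d$ in the second, reflect real costs.

**Theorem 2.** *Let $T\ge2k$, $d\ge2k$, $N\ge dT$ and $0<\Lambda_0\le1/k$. Fix any covariances allowed by Assumption 1, and let the scheduler know them. For every scheduler there is a problem satisfying Assumption 1, with $\Lambda\le\Lambda_0$, on which*
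$$\mathrm{Reg}_N\gtrsim\min\Big\{\Lambda_0,\ \sigma\sqrt{\frac{\Lambda_0T}{N}}+\frac{\sigma^2\sqrt d\,T}{N}\Big\}.$$

The condition $N\ge dT$ is, up to a constant, already needed for the initial sampling phase of Xu and Tewari's algorithm. Our hard problems make $k-1$ directions easy to cover and hide the best task for the last direction among the other tasks. The proof is in Appendix B.

Let $\mathrm{Reg}_N^*$ be the minimax regret over all parameters allowed by Assumption 1. Taking $\Lambda_0=1/k$ in Theorem 2 and comparing with (2) gives the following.

**Corollary 1.** *Let $T\ge2k$ and $d\ge2k$. For every $\sigma>0$ and all sufficiently large $N$,*
$$\mathrm{Reg}_N^*\asymp\sigma\sqrt{\frac{T}{kN}}.$$
*If $\sigma\ge1$ and the covariances are known, it suffices that $N\ge\sigma^2k(d+k^2)TL^8$. If in addition $k\le\sqrt d$, then for every $N\ge dT$ the minimax regret is*
$$\min\Big\{\frac1k,\ \sigma\sqrt{\frac{T}{kN}}+\frac{\sigma^2\sqrt d\,T}{N}\Big\},$$
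*up to constants and a factor $L^4$ on the last term.*

The guarantee of Xu and Tewari is positive only when $N\gtrsim\sigma^2dk^3T/\lambda^3$. Up to logarithms, the explicit range in Corollary 1 contains all such $N$.

## 4 Discussion

Learning a diverse curriculum costs $\sigma\sqrt{T/(kN)}$ to leading order, whatever the ambient dimension. The unknown representation does carry a cost, as Xu and Tewari anticipated. That cost is of order $1/N$, and in the setting of Corollary 1 it grows like the $\sqrt d$ needed to detect a direction.

Some questions remain. We have not determined the $1/N$ term when $k>\sqrt d$, when $\sigma$ is small, or when the covariances are unknown. For $\Lambda\ll1/k$, the leading terms of Theorems 1 and 2 match only if $T\gtrsim k\log(1/(k\Lambda))$. Finally, our results are statistical: we make no claim that the maximization over $u$ or the fixed point can be computed efficiently.

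## A Proof of Theorem 1

We use three standard inequalities.

- **Bernstein** (Vershynin, 2012, Proposition 5.16). If $\zeta_1,\dots,\zeta_m$ are independent and centered, with $\psi_1$-norms at most $s$, then $|m^{-1/2}\sum_i\zeta_i|\le CsL$ except with probability $2e^{-10L}$.
- **Smallest singular value** (Vershynin, 2012, Corollary 5.35). For a $q\times d$ standard Gaussian matrix, it is at least $\sqrt q-\sqrt d-x$ except with probability $2e^{-x^2/2}$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $d\times d$ matrices of norm at most $\varrho$, whose expected sum has norm at most $\mu$. For $x\ge e\mu$, their sum has norm at most $x$ except with probability $d(e\mu/x)^{x/\varrho}$.

### A.1 Constructing the queries

Suppose that $\sigma\ge1$ and $\Sigma_t$ is known. The vector $z=\Sigma_t^{-1}xy$ has mean $\theta_t$. Moreover, $\langle z,v\rangle$ is a product of two centered Gaussians with standard deviations at most $C_1^{-1/2}\|v\|$ and $(C_0+\sigma^2)^{1/2}\lesssim\sigma$. This gives (1).

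In general, let $q=\lceil16d+96L\rceil$ and $\sigma_0^2=4\sigma^2/C_1$, and take $q$ observations from task $t$. Except with probability $2e^{-q/32}\le N^{-3}$, we have $\sum xx^\top\succeq(C_1q/4)I$. Given such a design, the least squares estimate is Gaussian with mean $\theta_t$ and covariance at most $\sigma_0^2I/q$.

Add Gaussian noise to obtain $\bar z\sim\mathcal N(\theta_t,\sigma_0^2I/q)$. Draw independent standard Gaussian vectors $g_1,\dots,g_q$ with average $\bar g$. The $q$ vectors $\bar z+\sigma_0(g_i-\bar g)$ are then independent with law $\mathcal N(\theta_t,\sigma_0^2I)$. We store them as the next $q$ answers of task $t$, and refill the store when needed.

The number of observations from a task exceeds its number of queries by an amount between $0$ and $q$. We can therefore run Algorithm 2 with $N-Tq$ queries. Together with the exceptional designs, this adds $O(\Lambda dT+TL)$ to $N\,\mathrm{Reg}_N$. If $N\le Tq$, then (2) is trivial.

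From now on, we assume (1) and count queries.

### A.2 Proof of Lemma 1

Let $P=B^*B^{*\top}$ and $P^\perp=I-P$. Write $Y=\Theta+Z$ and $Y'=\Theta+Z'$, where $\Theta$ has columns $\sqrt{m_t}\theta_t$.

Apply Bernstein's inequality to each coordinate of each column of $Z$ and $Z'$, in an orthonormal basis that extends the columns of $B^*$. Then apply it to $\langle P^\perp Z_t,Z'_{t'}\rangle$ conditionally on $Z$. For all $t,t'$ we obtain
$$\|PZ_t\|^2\lesssim\sigma^2kL^2,\qquad\|Z_t\|^2\le\varrho:=C\sigma^2dL^2,\qquad|\langle P^\perp Z_t,Z'_{t'}\rangle|\lesssim\sigma^2\sqrt dL^2.$$
The first two bounds also hold for $Z'$.

Next apply the matrix Chernoff inequality to $Z_tZ_t^\top\mathbf 1\{\|Z_t\|^2\le\varrho\}$, with $\mu=C\sigma^2T$ and $x=e^2\mu+10\varrho L$, and do the same for $Z'$. This gives $\|Z\|^2,\|Z'\|^2\le\xi'$. The total failure probability is at most $(4dT+2T^2+2d)e^{-10L}\le N^{-3}$.

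Since $P^\perp\Theta=0$,
$$K-\bar Y^\top P\bar Y=\tfrac12\big(Z^\top P^\perp Z'+Z'^\top P^\perp Z\big)-\tfrac14(Z-Z')^\top P(Z-Z').\tag{3}$$
Every entry of (3) is thus at most $\xi$ in absolute value. Every column of $P\bar Y-\Theta$ has squared norm at most $\xi$.

*Part (a).* Put $U=\mathrm{diag}(u)^{1/2}$. Bounding operator norms by Frobenius norms gives
$$\|K_u-U\bar Y^\top P\bar YU\|\le\xi,\qquad\|P\bar YU-\Theta U\|\le\sqrt\xi.$$
The $k$-th singular value of $\Theta U$ is $\sqrt{F(u\circ m)}$. Weyl's inequalities for eigenvalues and singular values now give (a).

*Part (b).* Put $\alpha=\xi T/\kappa$. The matrix (3) has norm at most $\xi T$, and $\|O\|^2=1/\kappa$. Hence $\|O^\top\bar Y^\top P\bar YO-I\|\le\alpha$, which implies
$$(1-2\alpha)I\preceq V^\top PV\preceq I.$$
The square matrix $V^\top B^*$ therefore has all its squared singular values in $[1-2\alpha,1]$. Since $\phi_t=(V^\top B^*)\beta_t^*$, the claims about $\phi_t$ follow. Finally,
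$$\|V\|^2\le\|PV\|^2+\|P^\perp V\|^2\le1+\xi'/\kappa.\qquad\square$$

### A.3 Properties of the potential

**Lemma 2.** *Consider $\Psi=\Psi_{a,b}$ on symmetric $\ell\times\ell$ matrices.*

*(a) At every point, $D\succeq\max\{a,b\}I$ and $b\,\mathrm{tr}D^{-1}\le\sqrt\ell$.*

*(b) Let $D$ and $X$ be evaluated at $M+A$. If $E\succeq-D/2$, then*
$$\Psi(M+A+E)-\Psi(M)\ge\langle X,A+E\rangle-2\,\mathrm{tr}(XED^{-1}E).$$

*(c) Let $\mu(M)=\mathrm{tr}(M)/\ell-\lambda_{\min}(M)$. For every $\rho\ge b\sqrt\ell+a\ell$,*
$$\lambda_{\min}(M)\ge\Psi(M)-\Psi(0)-2\rho-a\ell\log\big(1+\mu(M)/\rho\big).$$

*Proof.* Part (a) follows from $\mathrm{tr}X=1$ and the Cauchy–Schwarz inequality.

The function maximized in the definition of $\Psi$ is jointly concave in $(M,\nu)$. At $M+A$ and its maximizing $\nu$, its gradient is $(X,0)$. Hence
$$\Psi(M+A)-\Psi(M)\ge\langle X,A\rangle.$$
To bound $\Psi(M+A+E)$ from below, keep the same $\nu$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$ and $\log(1+x)\ge x-x^2$. Applying these inequalities to $D^{-1/2}ED^{-1/2}$ gives
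$$\Psi(M+A+E)-\Psi(M+A)\ge\langle X,E\rangle-\mathrm{tr}\big((2b^2D^{-2}+aD^{-1})ED^{-1}E\big).$$
Adding the two displays proves (b).

For (c), the choice $\nu=-\rho$ shows that $\Psi(0)\ge-2\rho+a\ell\log\rho$. Let $x=\lambda_{\min}(M)-\nu>0$ at the maximizer for $M$. The AM–GM inequality gives
$$\Psi(M)\le\lambda_{\min}(M)-x+a\ell\log(\mu+x)\le\lambda_{\min}(M)+a\ell\log(\mu+\rho).$$
The second step uses $\log(\mu+x)\le\log(\mu+\rho)+x/\rho$ and $a\ell\le\rho$. Subtracting proves (c). $\square$

### A.4 Proof of Proposition 1

Put $\Xi=(1+s^2)kTL^3$. We suppress the round index $i$. For positive semidefinite $Q$, write $\|v\|_Q^2=v^\top Qv$.

**Reduction to bounded noise.** Let $\zeta$ be the noise of one query. Minkowski's inequality, applied to its moments, shows that $\|\zeta\|$ has $\psi_1$-norm $s'\lesssim s\sqrt k$. Using extra randomness if needed, choose an event $\mathcal F$ of probability exactly $N^{-3}$ that contains $\{\|\zeta\|>Cs\sqrt kL\}$. On $\mathcal F$, replace $\zeta$ by $\mathbb E[\zeta\mid\mathcal F]$. By Jensen's inequality, this vector has norm at most $s'\log(2N^3)$.

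The modified noise is a conditional expectation of $\zeta$. It is therefore centered and satisfies the same covariance and $\psi_1$ bounds. The run changes with probability at most $N^{-2}$, so the expectation in the proposition changes by at most one. We may thus assume
$$\|r\|\le R,\qquad\|E\|\le2R,\qquad|\omega|\le2R.$$

**Estimation errors.** Let $\delta_t=\phi_t-\hat\phi_t$, so that $\|\delta_t\|\le2$. Apply Bernstein's inequality with a union bound over tasks, coordinates and sample sizes. With probability at least $1-N^{-3}$, we have $\|\delta_t\|^2\le h_t$ for all tasks and rounds. The bonuses of the selected tasks sum to at most $T(4+Cs^2kL^3)$. Hence
$$\mathcal B:=\mathbb E\sum_i\sum_tw_t\big(h_t+\|\delta_t\|^2\big)\lesssim\Xi.$$

Write $\mathbb E_t$ for expectation given the past and the selection of task $t$. Then $\mathbb E_trr^\top\preceq s^2I+\delta_t\delta_t^\top$, and
$$\hat\phi_t\hat\phi_t^\top+\mathbb E_tE=\phi_t\phi_t^\top-\delta_t\delta_t^\top.\tag{4}$$

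Let $X\succeq0$ and $D\succeq8I$ be determined by the past, with $\mathrm{tr}X=1$. We have
$$\mathrm{tr}(XED^{-1}E)=\|X^{1/2}ED^{-1/2}\|_F^2\le2\|\hat\phi_t\|_X^2\|r\|_{D^{-1}}^2+2\|\hat\phi_t\|_{D^{-1}}^2\|r\|_X^2.$$
Taking expectations gives
$$2\,\mathbb E_t\mathrm{tr}(XED^{-1}E)\le4s^2\big(\|\hat\phi_t\|_X^2\,\mathrm{tr}D^{-1}+\|\hat\phi_t\|_{D^{-1}}^2\big)+\|\delta_t\|^2.\tag{5}$$
We will repeatedly use $\|\hat\phi_t\|_Q^2\le2\|\phi_t\|_Q^2+2\|\delta_t\|_Q^2$.

Define the true gains and their totals by
$$g_t=\|\phi_t\|_{X'}^2,\qquad\Gamma=\mathbb E\sum_i\sum_tw_tg_t,\qquad\Gamma^*=\max_t\mathbb E\sum_ig_t.$$
By Lemma 2(a), $\mathrm{tr}X'\ge1-a_1\sqrt k/b_1\ge1-\varepsilon$. Averaging the gains with weights that attain $\Lambda'$ therefore gives
$$\Gamma^*\ge(1-\varepsilon)n\Lambda'.\tag{6}$$

**The task player.** Apply Lemma 2(b) to $\Psi_{a_2,b_2}(-\mathrm{diag}\,G)$. The predictable increment is $-\mathrm{diag}\,p$, and the random increment is $-(\omega/w_t)e_te_t^\top$. Here $D$ is diagonal, and its entries satisfy
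$$w_tD_t\ge a_2\ge4R,\qquad\frac1{D_t}\le\frac{\sqrt{w_t}}{b_2}\le\frac{\sqrt T}{2b_2}\Big(w_t+\frac1T\Big).$$
The first inequality verifies the hypothesis of Lemma 2(b).

Since $X'\preceq I$, we have $\mathbb E_t\omega^2\le8s^2g_t+(8s^2+4)\|\delta_t\|^2$. Also $a_2\ge16s^2+8$. The conditional mean of the quadratic term is therefore
$$2\sum_t\frac{\mathbb E_t\omega^2}{D_t}\le\frac\varepsilon2\sum_t\Big(w_t+\frac1T\Big)g_t+\sum_tw_t\|\delta_t\|^2.$$

By (4), the increment of $G_t$ has conditional mean $g_t-\|\delta_t\|_{X'}^2+h_t$. This has two consequences. The final vector satisfies $\mathbb E\max_tG_t\ge\Gamma^*-4$. The expected total change of the potential is at least
$$-\Gamma-\tfrac\varepsilon2(\Gamma+\Gamma^*)-\mathcal B.$$

Use Lemma 2(c) with $\rho=b_2\sqrt T+a_2T$. We have $\mathbb E\mu\le2\,\mathbb E\sum_t|G_t|\le2nT(5+2R)\le3n\rho$. By Jensen's inequality,
$$\Gamma^*\le\Gamma+\tfrac\varepsilon2(\Gamma+\Gamma^*)+C\big(s^2T/\varepsilon+\Xi\big).$$
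Together with (6), this yields
$$\Gamma\ge(1-2\varepsilon)n\Lambda'-C\big(s^2T/\varepsilon+\Xi\big).\tag{7}$$

**The direction player.** Apply Lemma 2(b) to $\Psi_{a_1,b_1}(M)$. Here $X=X'+a_1D^{-1}$, $D\succeq4RI\succeq8I$, and $4s^2\,\mathrm{tr}D^{-1}\le\varepsilon/4$. The right side of (5) is at most
$$\tfrac\varepsilon2\|\phi_t\|_X^2+\tfrac12a_1\|\phi_t\|_{D^{-1}}^2+2\|\delta_t\|^2.$$
Now use (4) and the identity $\|\phi_t\|_X^2=g_t+a_1\|\phi_t\|_{D^{-1}}^2$. The terms in $\|\phi_t\|_{D^{-1}}^2$ have a nonnegative total coefficient. The conditional drift of the potential is thus at least
$$\sum_tw_t\big[(1-\varepsilon)g_t-3\|\delta_t\|^2\big].$$

Apply Lemma 2(c) with $\rho=b_1\sqrt k+a_1k$, noting that $\mu\le2n(1+2R)\le2n\rho$. By (7), the final matrix satisfies
$$\mathbb E\lambda_{\min}(M)\ge(1-3\varepsilon)n\Lambda'-C\big(s^2T/\varepsilon+\Xi\big).\tag{8}$$

**From estimated to true diversity.** Let $\bar M=\sum_tW_t\phi_t\phi_t^\top$ and $S=(1+\varepsilon)\bar M-M$. In each round, $S$ receives the predictable increment
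$$\sum_tw_t\big[(1+\varepsilon)\phi_t\phi_t^\top-\hat\phi_t\hat\phi_t^\top\big],$$
followed by $-E$. Append a zero row and column to $S$ and to its increments. The dimension becomes $\ell=k+1$, and $\lambda_{\min}(S)\le0$.

Apply Lemma 2(b) to $\Psi_{a_3,0}(S)$, with $a_3=16s^2/\varepsilon+4R$. Now $D^{-1}=X/a_3$ and $D\succeq4RI$. By (4) and (5), the conditional drift is at least
$$\sum_tw_t\Big[\varepsilon\|\phi_t\|_X^2+\|\delta_t\|_X^2-\tfrac\varepsilon2\|\hat\phi_t\|_X^2-\|\delta_t\|^2\Big]\ge-\sum_tw_t\|\delta_t\|^2.$$

Use Lemma 2(c) with $\rho=2a_3\ell+\varepsilon n\Lambda'+\mathcal B$. Since $\rho\ge2a_3\ell$,
$$a_3\ell\log\Big(1+\frac{\mu(S)}\rho\Big)\le a_3\ell\log\Big(1+\frac{(\mathrm{tr}S)_+}{\ell\rho}\Big)+\frac12|\lambda_{\min}(S)|.$$
Because $\lambda_{\min}(S)\le0$, we can move the last term to the left side of Lemma 2(c). Jensen's inequality then gives
$$\tfrac12\mathbb E\lambda_{\min}(S)\ge-\mathcal B-2\rho-a_3\ell\log\Big(1+\frac{\mathbb E(\mathrm{tr}S)_+}{\ell\rho}\Big).$$

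The increment of $\mathrm{tr}S$ has conditional mean $\sum_tw_t(\varepsilon\|\phi_t\|^2+\|\delta_t\|^2)$. Its conditional variance is at most $4s^2+4\sum_tw_t\|\delta_t\|^2$. Hence
$$\mathbb E(\mathrm{tr}S)_+\le\varepsilon n+\mathcal B+2\sqrt{ns^2+\mathcal B}\le2\varepsilon n+2\rho.$$
The logarithm above is therefore at most $\log(4/(k\Lambda'))$, which is also $O(L)$. We conclude that
$$\mathbb E\lambda_{\min}(S)\ge-C\big(\varepsilon n\Lambda'+s^2T_{\Lambda'}/\varepsilon+\Xi\big).\tag{9}$$

Removing the added row and column cannot decrease the smallest eigenvalue. So
$$(1+\varepsilon)\lambda_{\min}(\bar M)\ge\lambda_{\min}(M)+\lambda_{\min}(S).$$
Since $\lambda_{\min}(\bar M)\le n\Lambda'$, the proposition follows from (8) and (9). $\square$

### A.5 Completing the proof

We bound the cumulative loss $N\Lambda-F(\mathbf c)$. We may assume $\Lambda\ge1/N$, since otherwise this loss is at most one. Then $T_\Lambda\le TL$.

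By superadditivity, the cumulative loss is at most the sum of the losses of consecutive segments. A segment of length $n$ has loss between $0$ and $n\Lambda$.

**Failure events.** A calibration *fails* if the conclusion of Lemma 1 is false. A game *fails* if its final counts satisfy $\tau_t>2W_t+3L$ for some $t$.

With $\tau_t$ and $W_t$ read as running totals, $\exp(\tau_t-(e-1)W_t)$ is a supermartingale. A game therefore fails with probability at most $Te^{-3L}\le N^{-3}$. There are at most $N$ games and $N$ calibrations, so failures contribute $O(1)$ to the expected loss.

**Steps 1 and 2.** Suppose that no failure occurs in these steps. By Lemma 1(a), Step 1 stops no later than the first $m$ with $m\Lambda\ge100\xi$. Its loss is $O(\xi T)$, even if the budget ends first. When it stops, Lemma 1(a) gives
$$\tfrac34\sqrt{\hat\Lambda}\le\sqrt{F(u)}\le\sqrt\Lambda\le\tfrac54\sqrt{\hat\Lambda}.$$
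In particular, $\Lambda/2\le\hat\Lambda\le2\Lambda$ and $F(u)\ge\Lambda/3$.

Taking uniform weights in Lemma 1(a) shows that any successful calibration with counts $m$ satisfies
$$\sqrt{\kappa_+}\ge\sqrt{F(m)}-2\sqrt H.\tag{10}$$
In Step 2 we have $F(m)\ge\gamma H/6$. For large $\gamma$, it follows that all blocks satisfy
$$\kappa_j\ge\frac{\gamma H}{16},\qquad\frac{2^j\gamma H}{16}\le n_j\Lambda\le3\cdot2^j\gamma H.\tag{11}$$
For the bounds on $n_j$, we used $2^jN_0\le N_j\le3\cdot2^jN_0$ and $N_0\ge\gamma TL/2$.

Step 2 loses $O(\gamma H)$. So does the remainder of the budget if no complete block fits. We now condition on a successful outcome of Steps 1 and 2.

**One block.** Let $\mathcal E_j$ be the event that no failure occurs before block $j$. Condition on a history in $\mathcal E_j$, and let
$$\Delta_j=n_j\Lambda-F(W)\ge0.$$
By (1) and Lemma 1(b), Proposition 1 applies, with $(1-2H/\kappa_j)\Lambda\le\Lambda'\le\Lambda$. Also $T_{\Lambda'}\asymp T_{\hat\Lambda}\asymp T_\Lambda$. Our choice of $\varepsilon$ gives
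$$\mathbb E\Delta_j\lesssim\frac{Hn_j\Lambda}{\kappa_j}+s\sqrt{n_j\Lambda T_\Lambda}+(1+s^2)kTL^3.$$
When $\varepsilon=1$, this follows directly from $\Delta_j\le n_j\Lambda$.

Since $k\le T$, the definitions give $\sigma^2\xi'kTL^3\lesssim H^2$. As $\kappa_j\ge H$, we obtain
$$(1+s^2)kTL^3\lesssim H,\qquad s\sqrt{n_j\Lambda T_\Lambda}\lesssim\sigma\sqrt{n_j\Lambda T_\Lambda}+H\sqrt{n_j\Lambda/\kappa_j}.$$
Thus, for a constant $C_*$ that does not depend on $\gamma$,
$$\mathbb E\Delta_j\le C_*\Big(\sigma\sqrt{n_j\Lambda T_\Lambda}+H+\frac{Hn_j\Lambda}{\kappa_j}\Big).\tag{12}$$
By (11) and $\sigma^2T_\Lambda\le H$, the right side is at most $C_*(4/\sqrt\gamma+32/\gamma)\,n_j\Lambda$. Fix $\gamma$ so large that this is at most $n_j\Lambda/8$.

If the game succeeds, the prescribed queries of the block number at most $4n_j+5TL\le N_j$. Each task receives at least $4W_t$ of them. The block then loses at most
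$$N_j\Lambda-4F(W)\le4\Delta_j+8TL+4.\tag{13}$$

**Growth of the strength.** By Markov's inequality, $F(W)\ge n_j\Lambda/2$ with conditional probability at least $3/4$. If this happens and the block has no failure, then (10) and (11) give $\kappa_{j+1}\ge n_j\Lambda/4$ for large $\gamma$. In every case $\kappa_{j+1}\ge\kappa_j$.

Hence $x_j=\mathbb E[\mathbf 1_{\mathcal E_j}/\kappa_j]$ satisfies
$$x_1\le\frac{16}{\gamma H},\qquad x_{j+1}\le\frac{x_j}4+\frac{64}{2^j\gamma H}.$$
By induction, $x_j\le256/(2^j\gamma H)$. With (11), this gives $n_j\Lambda x_j\lesssim1$.

**Summing over blocks.** There are $O(L)$ blocks, and $\sum_j\sqrt{n_j}\lesssim\sqrt N$. By (12) and (13), the expected cumulative loss is at most
$$C\big(\sigma\sqrt{N\Lambda T_\Lambda}+HL\big).$$
Adding the overhead from Appendix A.1 where it applies, and dividing by $N$, proves (2). $\square$

## B Proof of Theorem 2

We combine the hidden-arm argument of Auer et al. (2002) with the second-moment method for detection (Ingster et al., 2010).

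**The problems.** Fix $0<\Lambda\le1/(2k)$ and $\varepsilon\in(0,1]$. Define $a>0$ by $a^{-2}=1/\Lambda-(k-1)$, so that $\Lambda\le a^2\le2\Lambda\le1$. Call tasks $k,\dots,T$ *candidates*. Their number is $J=T-k+1\ge\max\{2,T/2\}$.

For a candidate $j$ and a unit vector $v\in\mathrm{span}(e_k,\dots,e_d)$, set
$$\theta_t=e_t\ \ (t<k),\qquad\theta_j=av,\qquad\theta_t=(1-\varepsilon)av\ \ (t\ge k,\ t\ne j).$$
Let $\mathbf c_-$ be the total count of the candidates other than $j$. Then
$$F(\mathbf c)=\min\big\{\mathbf c_1,\dots,\mathbf c_{k-1},\ a^2\big(\mathbf c_j+(1-\varepsilon)^2\mathbf c_-\big)\big\}.$$
The weights $\Lambda,\dots,\Lambda,\Lambda/a^2$ sum to one. Bounding the minimum by the corresponding weighted average gives
$$F(\mathbf c)\le\Lambda(N-\varepsilon\mathbf c_-).\tag{14}$$
Placing these same weights on tasks $1,\dots,k-1,j$ attains $\Lambda$. The oracle diversity is therefore exactly $\Lambda$.

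**Reduction to testing.** Let $n=\lfloor N/4\rfloor\ge N/8$ and $m=\lfloor3n/(2J)\rfloor\le N/T$. Consider the first $n$ observations taken from candidates, or all of them if there are fewer. Let $A_j$ be the event that at most $m$ of these come from task $j$.

On $A_j$, the cumulative loss in problem $(j,v)$ is at least $\varepsilon N\Lambda/32$. Indeed, if the candidates receive fewer than $n$ observations, then $F(\mathbf c)\le a^2N/4\le N\Lambda/2$. Otherwise $\mathbf c_-\ge n-m\ge n/4$, and (14) applies.

Let $\mathbb P_0$ be the law under which every candidate has parameter $(1-\varepsilon)av$. In both cases below, $\mathbb P_0$ is a single fixed law, because either $v$ is fixed or $\varepsilon=1$. On every trajectory, fewer than $2J/3$ candidates violate their event $A_j$. Some $j$ therefore has $\mathbb P_0(A_j)\ge1/3$.

Generate the observations of every task in advance. The event $A_j$ is determined by the first $m$ observations of task $j$, the data of the other tasks, and the scheduler's randomness. Suppose that the law of those $m$ observations, averaged over $v$, is within total variation $1/6$ of its law under $\mathbb P_0$. Then $A_j$ has average probability at least $1/6$ in the problems $(j,v)$. Consequently, for some $v$,
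$$\mathrm{Reg}_N\ge\varepsilon\Lambda/192.\tag{15}$$

**The leading term.** Take
$$\Lambda=\Lambda_0/2,\qquad v=e_k,\qquad\varepsilon=\min\big\{1,\ c\sigma\sqrt{T/(N\Lambda)}\big\}.$$
The Kullback–Leibler divergence for $m$ observations is at most $mC_0\varepsilon^2a^2/(2\sigma^2)\le C_0c^2$. For small $c$, Pinsker's inequality gives the required total variation bound. By (15),
$$\mathrm{Reg}_N\gtrsim\min\big\{\Lambda_0,\ \sigma\sqrt{\Lambda_0T/N}\big\}.\tag{16}$$

**The dimension term.** Take $\varepsilon=1$ and $\Lambda=\min\{\Lambda_0/2,\ c\sigma^2\sqrt d\,T/N\}$. Let $d'=d-k+1\ge d/2$, and let the last $d'$ coordinates of $v$ be independent and uniform on $\{\pm1/\sqrt{d'}\}$. Put $\eta=a^2/\sigma^2$. Then $\eta\le2c\sqrt d\,T/N\le2c$, so we may assume $\eta C_0\le1/4$.

Let $v'$ be an independent copy of $v$. Integrating a product of two likelihood ratios shows that the chi-square divergence of the mixture from the null satisfies
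$$1+\chi^2=\mathbb E_{v,v'}\Big[\mathbb E_x\exp\big(\eta\,(x^\top v)(x^\top v')\big)\Big]^m,\qquad x\sim\mathcal N(0,\Sigma_j).$$
Write $r=v^\top\Sigma_jv'$ and $p=\sqrt{(v^\top\Sigma_jv)(v'^\top\Sigma_jv')}$, so that $|r|\le p\le C_0$. The inner expectation equals
$$\big[(1-\eta(r+p))(1-\eta(r-p))\big]^{-1/2}\le\exp\big(\eta r+2\eta^2C_0^2\big),$$
where we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Given $v'$, Hoeffding's lemma yields $\mathbb E_ve^{m\eta r}\le\exp\big(m^2\eta^2C_0^2/(2d')\big)$. Since $m\le N/T$ and $N/T\ge d$,
$$\log(1+\chi^2)\le C_0^2\eta^2\Big(\frac{m^2}d+2m\Big)\le\frac{3C_0^2\eta^2N^2}{dT^2}\le12C_0^2c^2.$$
For small $c$, the total variation distance is at most $\frac12\sqrt{\chi^2}\le1/6$. By (15),
$$\mathrm{Reg}_N\gtrsim\min\big\{\Lambda_0,\ \sigma^2\sqrt d\,T/N\big\}.\tag{17}$$

The larger of the bounds (16) and (17) proves the theorem. $\square$
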